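# A First-Moment Proof of the Posterior Characterization of Normalized Random Measures with Independent Increments

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bayesian inference with normalized random measures with independent increments (NRMIs) rests on a theorem of James, Lijoi and Prünster. Given the data and one latent variable, the underlying completely random measure is distributed as an exponentially tilted version of the prior plus independent jumps at the observed values. We give a short proof in the full original setting: a complete separable metric space, a non-atomic base measure, and an infinite intensity, homogeneous or not, yielding a finite total mass. Once the ties in the sample are recorded exactly, the augmented likelihood is an exponential factor times a product of linear functionals of a Poisson random measure over disjoint sets. The exponential factor only changes the intensity, so all that remains to be computed is a product of means. No Palm calculus, sum over partitions, differentiation or shrinking of neighbourhoods is needed. The marginal and predictive distributions follow from the same formula.

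*Key words:* Bayesian Nonparametrics, completely random measure, exponential tilting, normalized random measure, Poisson random measure, posterior distribution

## 1. Introduction

A non-parametric prior is useful to the extent that its posterior can be described. Ferguson (1973) gave such a description for the Dirichlet process, which is a normalized Gamma random measure. Other random measures were normalized by Kingman (1975), and Regazzini *et al.* (2003) introduced the general class of NRMIs. The posterior for the whole class was obtained by James *et al.* (2009, theorem 1); see Ghosal & van der Vaart (2017, chapter 14) and Lijoi *et al.* (2026) for later accounts. The present paper is concerned with the proof of that theorem.

James *et al.* (2009) give two proofs. The first takes the posterior of the underlying Poisson random measure from the partition calculus of James (2002, 2005), and then applies a Gamma identity and an exponential change of measure. The second, based on Prünster (2002), conditions on the observations falling in disjoint balls. It computes higher derivatives of a Laplace transform by recursion and lets the radii tend to zero.

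Two further routes are available. One goes through the Palm formula, or the multivariate Mecke equation (Last & Penrose, 2017, chapter 4). Favaro & Teh (2013) point to it in their review of the homogeneous case, and Beraha *et al.* (2023) combine Laplace functionals with higher-order Palm distributions to treat finite point processes with interacting atoms. The other route makes the sample size Poisson. The latent variable is then an arrival time, an interpretation due to Pitman and reported in James (2019, 2025). The posterior given Poisson counts follows by thinning (Broderick *et al.*, 2018; James *et al.*, 2025), and one must then return to an ordered sample of fixed size.

Our proof stays within the original model and needs only first moments. Its ingredients are not new. The latent variable and the Laplace functional over disjoint sets are taken from James *et al.* (2009), and the change of measure is proposition 2.1 of James (2005), which we reprove in one line. Factorizing over disjoint sets is the classical way to compute product moments of a Poisson process (Kingman, 1993, chapter 3). Our contribution is the way these are combined: we work with events that specify the ties exactly, and we put the test function of the Laplace functional into the change of measure. The partition calculus of the first proof and the recursion and limit of the second then become unnecessary. We are not aware of an earlier proof along these lines.

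### 1.1. Preliminaries

Let $\mathbb X$ be a complete separable metric space, $\mathbb R^+=(0,\infty)$ and $\mathbb S=\mathbb R^+\times\mathbb X$. All sets and functions are Borel, and $m(f)$ stands for $\int f\,\mathrm dm$. We use three elementary properties of a Poisson random measure $\tilde N$ on $\mathbb S$ with σ-finite intensity $\nu$ (see Last & Penrose, 2017, chapters 2 and 3).

(P1) For every $f\ge0$, $\mathbb E[\mathrm e^{-\tilde N(f)}]=\exp\{-\nu(1-\mathrm e^{-f})\}$, and this formula characterizes the law of $\tilde N$.

(P2) If $f_1,\dots,f_k\ge0$ vanish outside pairwise disjoint sets, then $\tilde N(f_1),\dots,\tilde N(f_k)$ are independent, with means $\nu(f_1),\dots,\nu(f_k)$.

(P3) On a set of finite positive intensity, $\tilde N$ is distributed as a Poisson number of i.i.d. points drawn from the normalized restriction of $\nu$.

We also recall that the law of a finite random measure $\xi$ on $\mathbb X$ is determined by the values $\mathbb E[\mathrm e^{-\xi(h)}]$ for a fixed countable family of bounded functions $h\geq0$. One may take the simple functions with non-negative rational values on a countable algebra generating the Borel sets. This follows from the uniqueness of multivariate Laplace transforms and the monotone class theorem.

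### 1.2. Construction of NRMI

Throughout the paper, $H$ is a non-atomic σ-finite measure on $\mathbb X$, $\rho$ is a kernel from $\mathbb X$ to $\mathbb R^+$, and

$$
\nu(\mathrm ds,\mathrm dx)=\rho(\mathrm ds\,|\,x)H(\mathrm dx),\qquad \int_{\mathbb S}\min(1,s)\,\nu(\mathrm ds,\mathrm dx)<\infty,\qquad \nu(\mathbb S)=\infty. \tag{1}
$$

The completely random measure with intensity $\nu$ is $\tilde\mu(B)=\int_{\mathbb R^+\times B}s\,\tilde N(\mathrm ds,\mathrm dx)$. By (P1), for bounded $g\ge0$,

$$
\mathbb E[\mathrm e^{-\tilde\mu(g)}]=\mathrm e^{-\psi(g)},\qquad \psi(g)=\int_{\mathbb S}(1-\mathrm e^{-sg(x)})\,\nu(\mathrm ds,\mathrm dx)<\infty. \tag{2}
$$

A number $u$ in the argument of $\psi$ is read as a constant function. Under (1), the total mass $T=\tilde\mu(\mathbb X)$ is almost surely positive and finite (Regazzini *et al.*, 2003), and $\tilde P=\tilde\mu/T$ is the associated NRMI. These are the assumptions of James *et al.* (2009), except that we have no use for their additional requirement that $T$ have a density.

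### 1.3. Outline of the paper

Section 2 states the posterior characterization and explains why first moments suffice. Section 3 records the marginal and predictive distributions, and section 4 compares the argument with the earlier ones. The Appendix contains all the proofs.

## 2. Posterior distributions for NRMIs

Given $\tilde\mu$, let $X_1,X_2,\dots$ be i.i.d. with distribution $\tilde P$. Fix $n\geq1$ and put $\boldsymbol X=(X_1,\dots,X_n)$. The ties in $\boldsymbol X$ define a partition $\boldsymbol\pi$ of $\{1,\dots,n\}$. Its $k$ blocks, listed in order of appearance, have sizes $n_1,\dots,n_k$ and carry the distinct values $\boldsymbol Y=(Y_1,\dots,Y_k)$. Observing $\boldsymbol X$ is the same as observing $(\boldsymbol Y,\boldsymbol\pi)$.

Let $\Gamma_n$ be a Gamma variable with shape $n$ and scale 1, independent of $(\tilde\mu,\boldsymbol X)$, and put $U_n=\Gamma_n/T$. For $m\ge1$ and $u>0$, define

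$$
\tau_m(u\,|\,y)=\int_{\mathbb R^+}s^m\mathrm e^{-us}\rho(\mathrm ds\,|\,y).
$$

All the statements in this section and the next are due to James *et al.* (2009). The first one identifies the mixing distribution.

**Proposition 1**
*Under* (1), *the conditional distribution of $U_n$ given $\boldsymbol X$ has density*

$$
f^{\boldsymbol X}_{U_n}(u)\propto u^{n-1}\mathrm e^{-\psi(u)}\prod_{j=1}^k\tau_{n_j}(u\,|\,Y_j).
$$

The main theorem describes $\tilde\mu$ once $U_n$ is also given.

**Theorem 1**
*Under* (1), *almost surely $0<\tau_{n_j}(U_n\,|\,Y_j)<\infty$ for every $j$, and the conditional distribution of $\tilde\mu$ given $(U_n,\boldsymbol X)$ is that of*

$$
\tilde\mu^{(U_n)}+\sum_{j=1}^kJ_j\delta_{Y_j}, \tag{3}
$$

*where, with $(U_n,\boldsymbol X)$ held fixed,*

(i) *$\tilde\mu^{(U_n)}$ is a completely random measure with intensity $\mathrm e^{-U_ns}\rho(\mathrm ds\,|\,x)H(\mathrm dx)$;*

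(ii) *$J_j$ has distribution $s^{n_j}\mathrm e^{-U_ns}\rho(\mathrm ds\,|\,Y_j)/\tau_{n_j}(U_n\,|\,Y_j)$;*

(iii) *$\tilde\mu^{(U_n)},J_1,\dots,J_k$ are independent.*

In terms of Laplace functionals, the theorem says that for bounded $h\ge0$,

$$
\mathbb E\big[\mathrm e^{-\tilde\mu(h)}\,\big|\,U_n,\boldsymbol X\big]
=\frac{\mathrm e^{-\psi(U_n+h)}}{\mathrm e^{-\psi(U_n)}}\prod_{j=1}^k\frac{\tau_{n_j}(U_n+h(Y_j)\,|\,Y_j)}{\tau_{n_j}(U_n\,|\,Y_j)}. \tag{4}
$$

The numerator and the denominator are one expression, evaluated at $U_n+h$ and at $U_n$. The proof obtains this expression by a single computation of means. Normalizing then gives the posterior of $\tilde P$.

**Theorem 2**
*Under* (1), *and with the notation of theorem 1, the conditional distribution of $\tilde P$ given $(U_n,\boldsymbol X)$ is that of*

$$
\frac{\tilde\mu^{(U_n)}+\sum_{j=1}^kJ_j\delta_{Y_j}}{\tilde\mu^{(U_n)}(\mathbb X)+\sum_{j=1}^kJ_j}.
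$$

The first example below shows where the simplification comes from, and the second illustrates (4) for a non-homogeneous intensity.

*Example 1.* Take $n=2$. Given $\tilde\mu$, the event $\{X_1\in A,\,X_2\in A\}$ has probability $T^{-2}\tilde\mu(A)^2$. Under the tilted intensity $\mathrm e^{-us}\nu$, the mean of $\tilde\mu(A)^2$ is

$$
\int_A\tau_2(u\,|\,y)H(\mathrm dy)+\Big(\int_A\tau_1(u\,|\,y)H(\mathrm dy)\Big)^2 .
$$

The first term comes from a tie and the second from two different atoms in $A$. Larger samples produce one term for each partition, and the second proof of James *et al.* (2009) shrinks $A$ to discard all but one of them. The event $\{X_1=X_2\in A\}$, on the other hand, has conditional probability $T^{-2}\int_{\mathbb R^+\times A}s^2\tilde N(\mathrm ds,\mathrm dx)$. This integral is *linear* in $\tilde N$, and its tilted mean is exactly the first term, whatever the size of $A$.

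*Example 2.* Let $\rho(\mathrm ds\,|\,x)=s^{-1}\mathrm e^{-\beta(x)s}\mathrm ds$, where $\beta>0$, $H\neq0$ and $\int\log(1+1/\beta)\,\mathrm dH<\infty$. Then $\psi(g)=\int\log(1+g/\beta)\,\mathrm dH$ and $\tau_m(u\,|\,y)=\Gamma(m)\{\beta(y)+u\}^{-m}$. The right-hand side of (4) becomes

$$
\exp\Big\{-\int_{\mathbb X}\log\Big(1+\frac{h}{\beta+U_n}\Big)\mathrm dH^*\Big\},\qquad H^*=H+\sum_{i=1}^n\delta_{X_i}.
$$

This is the Laplace functional of an extended Gamma process with parameters $(H^*,\beta+U_n)$, as found in example 2 of James *et al.* (2009).

## 3. Predictive and marginal distributions

Taking $h=0$ in the proof of theorem 1 gives the law of the sample, so no separate computation is required.

**Proposition 2**
*Under* (1), *for every partition $p$ of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$,*

$$
\mathbb P[\boldsymbol\pi=p,\,\boldsymbol Y\in\mathrm d\boldsymbol y]=\Big\{\int_{\mathbb R^+}\frac{u^{n-1}}{\Gamma(n)}\,\mathrm e^{-\psi(u)}\prod_{j=1}^k\tau_{n_j}(u\,|\,y_j)\,\mathrm du\Big\}\prod_{j=1}^kH(\mathrm dy_j). \tag{5}
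$$

Integrating out $\boldsymbol y$ gives the partition probabilities, which go back to Pitman (2003) in the homogeneous case. Comparing sample sizes $n$ and $n+1$ gives the prediction rule.

**Proposition 3**
*Under* (1),

$$
\mathbb P[X_{n+1}\in\mathrm dx\,|\,\boldsymbol X]=\int_{\mathbb R^+}\frac un\Big\{\tau_1(u\,|\,x)H(\mathrm dx)+\sum_{j=1}^k\frac{\tau_{n_j+1}(u\,|\,Y_j)}{\tau_{n_j}(u\,|\,Y_j)}\,\delta_{Y_j}(\mathrm dx)\Big\}f^{\boldsymbol X}_{U_n}(u)\,\mathrm du .
$$

## 4. Concluding remarks

Each of the earlier routes contains a substantial step with no counterpart here: a disintegration theorem for Poisson measures, a recursion for derivatives followed by a limit, or a second sampling model together with the marking theorem. The closest is the Palm route, which is also brief once the multivariate Mecke equation is granted. Our identity (8) is a special case of that equation. Theorem 1 needs only this case, and it follows in one line from the independence and the means in (P2). Since no neighbourhoods are shrunk, the regularity of $x\mapsto\rho(\cdot\,|\,x)$ also plays no role.

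The argument relies on complete randomness. For priors with interacting atoms, as in Beraha *et al.* (2023), the factorization in (8) fails in general and Palm calculus remains the natural tool.

## Appendix: Proofs

*Proof of theorem 1.* Fix a partition $p$ with block sizes $n_1,\dots,n_k$, a set $C\subset\mathbb R^+$ and pairwise disjoint sets $A_1,\dots,A_k\subset\mathbb X$. Put

$$
E=\{\boldsymbol\pi=p,\ U_n\in C,\ Y_1\in A_1,\dots,Y_k\in A_k\},\qquad f_j(s,x)=s^{n_j}\mathbb 1_{A_j}(x).
$$

*Step 1: the likelihood.* Almost surely, no two points of $\tilde N$ share a location in $\mathbb X$. Indeed, by (1) and (P3), the points with $s>1/m$ have i.i.d. locations with a non-atomic law, for every $m\geq 1$. Hence $\sum_{y\in A_j}\tilde\mu(\{y\})^{n_j}=\tilde N(f_j)$.

Given $\tilde\mu$, the observations in the $j$th block of $p$ therefore all coincide at a point of $A_j$ with probability $T^{-n_j}\tilde N(f_j)$. Different blocks are conditionally independent, and their values are automatically distinct because the $A_j$ are disjoint. Given $(\tilde\mu,\boldsymbol X)$, the variable $U_n$ has density $T^nu^{n-1}\mathrm e^{-uT}/\Gamma(n)$. The powers of $T$ cancel, leaving

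$$
\mathbb P[E\,|\,\tilde\mu]=\int_C\frac{u^{n-1}}{\Gamma(n)}\,\mathrm e^{-uT}\prod_{j=1}^k\tilde N(f_j)\,\mathrm du. \tag{6}
$$

*Step 2: the means.* For bounded $g\ge0$ on $\mathbb X$, let $\mathbb E_g$ denote expectation under the probability measure $\mathrm e^{\psi(g)-\tilde\mu(g)}\,\mathrm d\mathbb P$. For any $f\ge0$ on $\mathbb S$, applying (P1) to $sg(x)+f(s,x)$ gives

$$
\mathbb E_g[\mathrm e^{-\tilde N(f)}]=\exp\Big\{-\int_{\mathbb S}(1-\mathrm e^{-f(s,x)})\,\mathrm e^{-sg(x)}\nu(\mathrm ds,\mathrm dx)\Big\}. \tag{7}
$$

So under this measure $\tilde N$ is Poisson with intensity $\mathrm e^{-sg(x)}\nu(\mathrm ds,\mathrm dx)$. By (P2),

$$
\mathbb E\Big[\mathrm e^{-\tilde\mu(g)}\prod_{j=1}^k\tilde N(f_j)\Big]
=\mathrm e^{-\psi(g)}\prod_{j=1}^k\mathbb E_g[\tilde N(f_j)]
=\mathrm e^{-\psi(g)}\prod_{j=1}^k\int_{A_j}\tau_{n_j}(g(y)\,|\,y)H(\mathrm dy). \tag{8}
$$

*Step 3: the ratio.* Let $h\ge0$ be bounded. Multiply (6) by $\mathrm e^{-\tilde\mu(h)}$, take expectations, and use Tonelli's theorem and (8) with $g=u+h$. For $D=C\times A_1\times\dots\times A_k$, this gives

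$$
\mathbb E\big[\mathrm e^{-\tilde\mu(h)};\ \boldsymbol\pi=p,\ (U_n,\boldsymbol Y)\in D\big]=\int_Dq_h(u,\boldsymbol y)\,\mathrm du\,H^k(\mathrm d\boldsymbol y), \tag{9}
$$

where

$$
q_h(u,\boldsymbol y)=\frac{u^{n-1}}{\Gamma(n)}\,\mathrm e^{-\psi(u+h)}\prod_{j=1}^k\tau_{n_j}(u+h(y_j)\,|\,y_j).
$$

Let $\mathbb D$ be the open set of those $(u,\boldsymbol y)\in\mathbb R^+\times\mathbb X^k$ for which $y_1,\dots,y_k$ are distinct. The rectangles $D$ above are closed under intersection. By separability, every open subset of $\mathbb D$, including $\mathbb D$ itself, is a countable union of them. Both sides of (9) are measures in $D$ and are finite on these rectangles. By the uniqueness theorem for measures (Billingsley, 1995, theorem 10.3), (9) holds for all Borel $D\subset\mathbb D$.

Taking $h=0$ shows that $q_0$ is the density of $(U_n,\boldsymbol Y)$ on $\{\boldsymbol\pi=p\}$. In particular, $q_0(U_n,\boldsymbol Y)$, and with it each $\tau_{n_j}(U_n\,|\,Y_j)$, is almost surely positive and finite on this event. Since $q_h\le q_0$, we may write $q_h=(q_h/q_0)\,q_0$ almost everywhere in (9), with $0/0=0$. By the definition of conditional expectation,

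$$
\mathbb E\big[\mathrm e^{-\tilde\mu(h)}\,\big|\,U_n,\boldsymbol X\big]=\frac{q_h(U_n,\boldsymbol Y)}{q_0(U_n,\boldsymbol Y)}\qquad\text{a.s. on }\{\boldsymbol\pi=p\}.
$$

As $p$ is arbitrary, this is (4).

It remains to read off the factors of (4) at $U_n=u$. The first is $\mathrm e^{\psi(u)-\psi(u+h)}=\mathbb E_u[\mathrm e^{-\tilde\mu(h)}]$, which by (7) is the Laplace functional of the measure in (i). The $j$th factor of the product is the Laplace transform, at $h(Y_j)$, of the distribution in (ii). Their product is therefore the Laplace functional of (3), with the independence stated in (iii). Countably many $h$ determine a law, so outside a single null set a regular conditional distribution of $\tilde\mu$ given $(U_n,\boldsymbol X)$ coincides with the law of (3). ∎

*Proof of propositions 1 and 2.* On $\{\boldsymbol\pi=p\}$, the pair $(U_n,\boldsymbol Y)$ has density $q_0$. Normalizing $q_0$ in $u$ gives proposition 1, and integrating out $u$ gives (5). Formula (5) is valid on all of $\mathbb X^k$, because $H^k$ gives no mass to vectors with two equal coordinates. ∎

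*Proof of theorem 2.* Apply the measurable map $\mu\mapsto\mu/\mu(\mathbb X)$ to the conditional distribution in theorem 1. ∎

*Proof of proposition 3.* The observation $X_{n+1}$ either starts a new block at a point $x$ or joins the $j$th block. In passing from $n$ to $n+1$, the integrand in (5) is multiplied by $(u/n)\,\tau_1(u\,|\,x)$ in the first case, where there is also a new factor $H(\mathrm dx)$. In the second case it is multiplied by $(u/n)\,\tau_{n_j+1}(u\,|\,y_j)/\tau_{n_j}(u\,|\,y_j)$. Dividing by the density (5) of the first $n$ observations and using proposition 1 gives the result. ∎
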